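# Data-Driven Quickest Change Detection in Anonymous Heterogeneous Sensor Networks: A Staircase Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection (QCD) is studied for $n$ independent, anonymous, heterogeneous sensors whose distributions are all unknown. The fusion center must learn the network from the $m$ unordered snapshots that precede the change, while keeping the probability of a false alarm by time $t$ at most $t/\gamma$ for every network. We consider finite alphabets, pre-change letter probabilities bounded away from zero, and changes that move the average distribution. The regime is $n\to\infty$ with $\log\gamma\gg n+\log m$. The optimal high-probability delay is shown to be a staircase in $m$. For $n^{r-2}\log\gamma\ll m\ll n^{r-1}\log\gamma$, it is asymptotic to $\log\gamma/(nE_r)$, where $E_r$ is the value of a moment problem of order $r$. The transitions between steps are also found exactly, and one test attains the whole curve. Beyond the first three steps, the lower bound uses a regularity condition, which holds for binary sensors and for linearly independent groups. As a consequence, the delay achievable with known distributions is recovered for $K\ge2$ groups of binary sensors if and only if $m\gg n^{2K-3}\log\gamma$. The result for the flat steps is extended to general alphabets, for finitely many groups with bounded likelihood ratios.

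## I. Introduction

In an anonymous sensor network, the fusion center receives one sample from each of $n$ sensors at every time step, without learning who sent which sample. We call this unordered collection a *snapshot*. Sun, Zou, Zhang and Li [1] solved the QCD problem for such networks when the sensor distributions are known. Their mixture CuSum algorithm is exactly optimal, and in large networks its delay is about $\log\gamma/(nE_\infty)$. The constant $E_\infty$ depends on the whole population of pre-change distributions. It is usually larger than the divergence between the average post- and pre-change distributions, so knowledge of the heterogeneity speeds up detection.

An anonymous network makes this knowledge hard to obtain, since no sensor can be observed on its own. The development of data-driven methods was left open in [1]. In this paper, we ask how much of the known-model performance can be recovered from anonymous data, and how long the network must be watched first.

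The answer is that the population is learned one moment at a time, and each further moment costs another factor of $n$ in observation time. Between these scales, additional data do not improve the delay to first order.

### A. Related Works

Chen and Wang [2] and Marano and Willett [3] found the error exponents for one anonymous snapshot. Sequential detection was treated in [1], [4]. All of these works assume a known null or pre-change model.

Testing with training data goes back at least to Gutman [5]. QCD with unknown pre- and post-change distributions was studied by Lai and Xing [6], and recently in nonparametric form by Saha and Ramdas [7] and by Bhattacharyya and Ramdas [8]. These works do not describe how the required history grows with the size of an anonymous network. Our first transition is Gutman's exponent. The later ones are caused by heterogeneity and anonymity together.

Matching moments is known to make sums of independent indicators or categorical vectors close in total variation [9]–[11]. Han and Niles-Weed [12] bounded the divergence between a shuffled product measure and its i.i.d. counterpart. Our Lemma 5 is an Edgeworth calculation of the kind used for the entropic central limit theorem [13].

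Our test uses the representation of relative entropy by $\chi^2$-type divergences [14], restricted to polynomial features as in the moment relaxations of Bach [15]. It also uses a conditioning argument of Csiszár [16]. The lower bound follows the change-of-measure method of Lai [17], with an equal-weight quadrature in the spirit of Seymour and Zaslavsky [18]. The analysis of the step heights uses classical ideas from moment problems [19].

| Existing studies | This paper |
|---|---|
| [1]–[4]: anonymous sensors, known model | Distributions and group structure are unknown |
| [5]–[8]: unknown distributions, generic observations | Exact dependence on the network size |
| [9]–[13]: closeness of distributions | Optimal tradeoff among history, delay and false alarms |

### B. Main Contributions

We construct a *moment test* that knows neither the distributions, the number of groups, nor the change point. Its probability of ever raising a false alarm is at most $1/\gamma$ for every network on the given finite alphabet (Theorem 1).

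We then determine the optimal delay to first order (Theorem 4). We assume that pre-change letter probabilities are bounded below, that the change moves the average distribution, and that $\log\gamma\gg n+\log m$. The precise assumptions are (A1) and (A2) below. The delay has a transition at each scale $m\asymp n^{r-2}\log\gamma$ and is flat in between. The lower bound applies even to tests tailored to the true networks and change point, provided that they control false alarms for all networks. Beyond the third step, it requires a regularity condition.

On the first step, the optimal information per sensor equals the drift of the Bayesian CuSum heuristic of [1]. Thus, although that heuristic is suboptimal for a known model, no data-driven test improves on its slope when $m\ll\log\gamma$.

We also find when the known-model delay is recovered (Corollary 1). For a homogeneous network, $m\gg(\log\gamma)/n$ suffices. For linearly independent groups, apart from exceptional changes, $m\gg n\log\gamma$ is necessary and sufficient. For $K\ge2$ groups of binary sensors the condition is $m\gg n^{2K-3}\log\gamma$, and the loss below this scale can be an arbitrarily large factor. If the sensor distributions fill an open set, no polynomial in $n$ suffices for $m/\log\gamma$.

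### C. Paper Organization

Section II formulates the problem. Section III presents the moment test. Section IV gives the lower bound and the staircase law. Section V treats general alphabets, Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Anonymous Networks

Except in Section V, the alphabet is $\mathcal X=\{0,1,\dots,a\}$. Let $\mathcal P$ be the set of distributions on $\mathcal X$, and let $\mathcal P^\circ$ be the strictly positive ones. We identify $p\in\mathcal P$ with $(p(1),\dots,p(a))\in\mathbb R^a$.

A network consists of $n\ge2$ sensors with distributions $p_1,\dots,p_n$, which may all be different. Its *profile* is $\frac1n\sum_i\delta_{p_i}$. Let $\mathcal G_n$ be the set of such profiles. Let $\mathcal G$ be the weakly compact set of all probability measures on $\mathcal P$.

Samples are independent across sensors and time. The snapshot at time $t$ is equivalent to the vector $N[t]\in\mathbb Z^a$ of counts of the letters $1,\dots,a$. Its law under a profile $H\in\mathcal G_n$ is denoted by $P_H$. The worst-case labelings of [1] lead to the same results: our test ignores the order of the samples, and under uniformly random orders the counts are sufficient.

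### B. Data-Driven Quickest Change Detection

The first $m\ge1$ snapshots come from a network with profile $G_n$. Later snapshots come from another network, whose average distribution is $q_n$. Both networks and $m$ are unknown. Denote this law by $\mathbb P^m$, and denote the law with profile $H$ and no change by $\mathbb P_H^\infty$.

Put $b=\log\gamma$. Let $\mathcal T_n(\gamma)$ be the set of possibly randomized stopping times such that
$$
\mathbb P_H^\infty(\tau\le t)\le t/\gamma\qquad\text{for all }t\ge1\text{ and }H\in\mathcal G_n. \tag{1}
$$
For a known model, the CuSum algorithm with threshold $b$ satisfies this inequality. It implies an average run length of at least $\gamma/2$, and it also excludes frequent early false alarms.

Lorden's criterion takes the worst case over the pre-change samples, which is unsuitable when those samples are the training data. We therefore fix $\varepsilon\in(0,1)$ and define
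$$
\mathrm{DD}(\tau)=\inf\{d\ge1:\mathbb P^m(m<\tau\le m+d)\ge1-\varepsilon\},\qquad
d^*=\inf_{\tau\in\mathcal T_n(\gamma)}\mathrm{DD}(\tau).
$$

Limits are taken as $n\to\infty$, possibly along a subsequence, with $m$ and $b$ depending on $n$. We assume the following.

* **(A1)** $G_n\to G$ weakly. Every pre-change sensor distribution lies in the affine hull of $\operatorname{supp}G$ and gives each letter probability at least a fixed $c>0$. Moreover, $q_n\to q\in\mathcal P^\circ$, and $q\ne\bar p\triangleq\int p\,dG$.
* **(A2)** $\log(nm)=o(b)$.

The affine-hull condition is automatic for $K$ fixed groups with positive limiting fractions $\alpha_k$. In that case $G=\sum_k\alpha_k\delta_{p_k}$.

### C. Notations

* For $H\in\mathcal G$, $\theta\in\mathbb R^a$ and $u\in\mathcal P$, let
$$
\Lambda_H(\theta)=\int\log\Big(p(0)+\sum_{x=1}^ap(x)e^{\theta_x}\Big)H(dp),\qquad f_H(u)=\sup_\theta\{\theta\cdot u-\Lambda_H(\theta)\}.
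$$
This is the dual form [3] of the function $f$ in [1]. It is convex in $H$ and jointly lower semicontinuous. Jensen's inequality gives
$$
f_H(u)\ge D\Big(u\,\Big\|\int p\,dH\Big), \tag{2}
$$
with equality when $H$ is a point mass.
* $H\equiv_rG$ means that $H$ and $G$ give the same integral to every polynomial of degree at most $r$. Equivalently, $r$ samples from one randomly chosen sensor have the same joint law under both.
* $\kappa_j(H)=\nabla^j\Lambda_H(0)$, $\Sigma_H=\kappa_2(H)$, and $\Sigma=\Sigma_G$, which is positive definite. The tensor $\kappa_j(\delta_p)$ is a polynomial in $p$ with leading part $(-1)^{j-1}(j-1)!\,p^{\otimes j}$. Hence $H\equiv_rG$ if and only if $\kappa_j(H)=\kappa_j(G)$ for all $j\le r$.
* The step heights are
$$
E_r=\min_{H\equiv_rG}f_H(q),\qquad E_\infty=f_G(q). \tag{3}
$$
* $\mu[h]=\int h\,d\mu$, and $\phi$ is the standard normal law on $\mathbb R^a$. For a multi-index $\beta$, the Hermite polynomial $\mathrm{He}_\beta$ is defined by $e^{w\cdot z-|w|^2/2}=\sum_\beta\mathrm{He}_\beta(z)w^\beta/\beta!$. These polynomials are orthogonal under $\phi$, with $\phi[\mathrm{He}_\beta^2]=\beta!$.
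* $x\ll y$ means $x/y\to0$. Tensors carry the Euclidean norm.

## III. The Moment Test

### A. Construction and False Alarm Control

The test stops when no single network can explain both the earlier snapshots and the recent ones. We measure the fit to the earlier snapshots by a lower bound on relative entropy that depends only on moments.

Taylor's formula for $x\log x$ gives, for probability measures $\mu$ and $\nu$,
$$
\begin{aligned}
D(\mu\|\nu)&=\int_0^1(1-\sigma)\int\frac{(d\mu-d\nu)^2}{\sigma\,d\mu+(1-\sigma)\,d\nu}\,d\sigma\\
&=\int_0^1(1-\sigma)\sup_{h\in L^2(\mu+\nu)}\big\{2\mu[h]-2\nu[h]-\sigma\mu[h^2]-(1-\sigma)\nu[h^2]\big\}\,d\sigma .
\end{aligned}\tag{4}
$$
For $H\in\mathcal G$, define a linear functional on polynomials by $L_H[x^\beta]=\partial_\theta^\beta e^{n\Lambda_H(\theta)}|_{\theta=0}$. If $H\in\mathcal G_n$, it is the expectation under $P_H$. For a law $\mu$ on count vectors and an integer $R\ge1$, let
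$$
\begin{aligned}
\Psi_R(\mu,H)&=\int_0^1(1-\sigma)\sup_{\deg h\le R}\big\{2\mu[h]-2L_H[h]-\sigma\mu[h^2]-(1-\sigma)L_H[h^2]\big\}\,d\sigma,\\
V_R(\mu,H)&=\max\{nf_H(\mu[x]/n),\ \Psi_R(\mu,H)\}.
\end{aligned}
$$
Both take values in $[0,\infty]$ and depend on $\mu$ only through its moments of order at most $2R$. By (4) and the Donsker–Varadhan inequality,
$$
V_R(\mu,H)\le D(\mu\|P_H)\qquad\text{for }H\in\mathcal G_n. \tag{5}
$$

Let $\hat\mu_j$ be the empirical law of $N[1],\dots,N[j]$, and let $\hat q_{j,t}=\sum_{i=j+1}^tN[i]/(n(t-j))$. Define
$$
W_R[j,t]=\inf_{H\in\mathcal G}\big\{jV_R(\hat\mu_j,H)+n(t-j)f_H(\hat q_{j,t})\big\}.
$$
Put $c_R=\binom{2R+a}{a}+a$ and $\mathrm{pen}_R(t)=(c_R+3)\log(2tn^{2R})$. Fix any sequence $R_n\to\infty$, however slowly growing. The moment test is
$$
\tau_M=\inf\big\{t:\ W_R[j,t]\ge b+\mathrm{pen}_R(t)\text{ for some }1\le j<t,\ 1\le R\le R_n\big\}.
$$

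**Theorem 1.** *For all $n\ge2$, $\gamma>1$ and $H\in\mathcal G_n$, we have $\mathbb P_H^\infty(\tau_M<\infty)\le1/\gamma$. In particular, $\tau_M\in\mathcal T_n(\gamma)$.*

*Proof.* Fix $R,j,t$. The statistic $W_R[j,t]$ is a function of
$$
S=\Big(\sum_{i\le j}N[i]^\beta\Big)_{1\le|\beta|\le2R}\quad\text{and}\quad S'=\sum_{j<i\le t}N[i].
$$
The pair $(S,S')$ takes at most $(2tn^{2R})^{c_R}$ values.

Condition on a value $s$ of $S$ that has positive probability. By exchangeability, $N[1],\dots,N[j]$ have a common conditional marginal $\mu$, and its moments up to order $2R$ are those of $\hat\mu_j$. The conditional joint law has divergence $-\log\mathbb P_H^\infty(S=s)$ from $P_H^{\otimes j}$. Divergence from a product measure is superadditive, so (5) gives
$$
-\log\mathbb P_H^\infty(S=s)\ge jD(\mu\|P_H)\ge jV_R(\hat\mu_j,H).
$$
In the same way, $-\log\mathbb P_H^\infty(S'=s')\ge n(t-j)f_H(\hat q_{j,t})$. By independence, each value of $(S,S')$ has probability at most $e^{-W_R[j,t]}$. A union bound gives
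$$
\mathbb P_H^\infty(\tau_M<\infty)\le e^{-b}\sum_{R\ge1}\sum_{t\ge2}(t-1)(2tn^{2R})^{-3}\le e^{-b}.\qquad\blacksquare
$$

### B. Detection Delay

Define the cost of mistaking $G$ for $H$ at order $r$ by
$$
\begin{aligned}
J_1(H)&=f_H(\bar p),\\
J_2(H)&=D\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma_H)\big)&&\text{if }H\equiv_1G,\\
J_r(H)&=\frac1{2\,r!}\big\|(\Sigma^{-1/2})^{\otimes r}\big(\kappa_r(H)-\kappa_r(G)\big)\big\|^2&&\text{if }r\ge3\text{ and }H\equiv_{r-1}G.
\end{aligned}
$$
For $r\ge2$, set $J_r(H)=\infty$ when $H\not\equiv_{r-1}G$. Each $J_r$ is lower semicontinuous and vanishes exactly when $H\equiv_rG$. For $\lambda,s\in(0,\infty)$, let
$$
F_r(\lambda,s)=\min_{H\in\mathcal G}\{\lambda J_r(H)+sf_H(q)\}.
$$

**Theorem 2.** *Assume (A1) and (A2). If $\liminf m/(bn^{r-2})\ge\lambda$ and $F_r(\lambda,s)>1$, then*
$$
\mathbb P^m\big(m<\tau_M\le m+\lceil sb/n\rceil\big)\to1 .
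$$

*Proof Sketch.* Against a profile near $H$, each pre-change snapshot contributes about $n^{2-r}J_r(H)$ or more to the statistic. Each post-change snapshot contributes about $nf_H(q)$. The main difficulty is that the minimizing profile depends on $n$. It could use small errors in lower moments to mask an error in the $r$-th moment. Orthogonality of the Hermite polynomials rules this out. The full proof is in Appendix A. ∎

## IV. Universal Lower Bound and the Staircase Law

### A. Lower Bound

Let $\mathcal C$ be the set of distributions in the affine hull of $\operatorname{supp}G$. Call $G$ *$k$-regular* if every polynomial of degree at most $k$ that is nonnegative on $\mathcal C$ and vanishes on $\operatorname{supp}G$ is zero on all of $\mathcal C$.

**Theorem 3.** *Assume (A1) and (A2), and let $d\ge1$ satisfy $\limsup nd/b\le s$. Suppose that either*

*(a) $sE_\infty<1$, or*

*(b) $\limsup m/(bn^{r-2})\le\lambda$, $F_r(\lambda,s)<1$, and $G$ is $(r-1)$-regular.*

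*Then $\sup_{\tau\in\mathcal T_n(\gamma)}\mathbb P^m(\tau\le m+d)\to0$.*

*Proof Sketch.* For (b), we build a network of exactly $n$ sensors whose first $r-1$ moments equal those of $G_n$, and which nearly attains $F_r(\lambda,s)$. With no change at all, this network explains the first $m+d$ snapshots too well for (1) to permit an alarm. The full proof is in Appendix B. ∎

Case (a) uses (1) only for $H=G_n$. It is the known-model bound, and $1/(nE_\infty)$ is the slope found in [1].

### B. The Staircase Law

Say that *condition $(\mathrm R_k)$* holds if $G$ is $k$-regular or $E_k=E_\infty$.

**Lemma 1.** *Under (A1), $G$ is always 3-regular. Condition $(\mathrm R_k)$ holds for every $k$ if the alphabet is binary, if $G$ consists of linearly independent atoms, or if $\operatorname{supp}G$ has nonempty interior.*

Linear independence refers to vectors in $\mathbb R^{\mathcal X}$. The proof is in Appendix C. With the convention $x/0=\infty$ for $x>0$, define
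$$
T_r(\lambda)=\sup_{H:\ \lambda J_r(H)<1}\frac{1-\lambda J_r(H)}{f_H(q)} .
$$

**Theorem 4 (Staircase law).** *Assume (A1), (A2) and $b/n\to\infty$, and let $r\ge1$. In each row of the following table, $\limsup n\,\mathrm{DD}(\tau_M)/b\le T$. If the condition in the last column holds, then*
$$
\lim\frac{n\,d^*}{b}=\lim\frac{n\,\mathrm{DD}(\tau_M)}{b}=T .
$$

| | Pre-change history | $T$ | Condition |
|---|---|---|---|
| (i) Transition | $m/(bn^{r-2})\to\lambda\in(0,\infty)$ | $T_r(\lambda)$ | $(\mathrm R_{r-1})$ |
| (ii) Step | $bn^{r-2}\ll m\ll bn^{r-1}$ | $1/E_r$ | $(\mathrm R_r)$ |
| (iii) Limit | $m\gg bn^k$ for every $k$ | $1/E_\infty$ | none |

*Proof.* (i) If $s<T_r(\lambda)$, then $F_r(\lambda,s)<1$ by definition. Theorem 3(b) gives the lower bound when $G$ is $(r-1)$-regular. If instead $E_{r-1}=E_\infty$, every $H$ with $J_r(H)<\infty$ has $f_H(q)\ge E_\infty$. Then $T_r(\lambda)=1/E_\infty$, and Theorem 3(a) applies.

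Now let $T_r(\lambda)<s<\infty$. Every $H$ satisfies $\lambda J_r(H)+sf_H(q)>1$, unless $f_H(q)=0$ and $\lambda J_r(H)=1$. In that case $H$ has mean $q\neq\bar p$. This forces $r=1$ and, by (2), $\lambda D(\bar p\|q)\le1$. For $u=q+t(\bar p-q)$ we would then have $1-\lambda J_1(\delta_u)\ge t$ and $f_{\delta_u}(q)=O(t^2)$. This gives $T_1(\lambda)=\infty$, a contradiction. Since the minimum defining $F_r$ is attained, $F_r(\lambda,s)>1$, and Theorem 2 applies.

(ii) As $\lambda\to\infty$, minimizers for $F_r(\lambda,s)$ have $J_r\to0$. Compactness and lower semicontinuity give $F_r(\lambda,s)\uparrow sE_r$. Hence Theorem 2 applies whenever $s>1/E_r$.

If $s<1/E_r$, mix a minimizer in (3) with a small amount of $G$. The resulting $H$ has $J_{r+1}(H)<\infty$ and $sf_H(q)<1$. Thus $F_{r+1}(\lambda,s)<1$ for small $\lambda$. Apply Theorem 3(b) with $r+1$, or Theorem 3(a) if $E_r=E_\infty$.

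(iii) The upper bound in (ii) used only $m\gg bn^{r-2}$. Combine it with Proposition 1(a) below and Theorem 3(a). ∎

Theorems 2 and 3 also cover a single test snapshot, by taking $d=1$ and $b$ proportional to $n$. Suppose that (A1) and $(\mathrm R_r)$ hold and that $n^{r-1}\ll m\ll n^r$. Then $E_r$ is the supremum of the false alarm exponents that can be guaranteed for all networks with power tending to one. This is the data-driven counterpart of the exponent in [2].

### C. Heights of the Steps

Let $r^*=\inf\{r:E_r=E_\infty\}$.

**Proposition 1.** *Assume (A1).*

*(a) $D(q\|\bar p)=E_1\le E_2\le\cdots\le E_\infty$, and $E_\infty-E_r=O(\rho^r)$ for some $\rho<1$.*

*(b) If $G$ consists of $K$ atoms, then $r^*\le2K-1$. If they are linearly independent, then $r^*\le3$.*

*(c) For linearly independent atoms, $r^*=3$ unless $E_1=E_\infty$. For a binary alphabet and $K$ atoms, $r^*=2K-1$. If $\operatorname{supp}G$ has nonempty interior, then $r^*=\infty$.*

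*(d) For each $K\ge2$, the ratio $E_\infty/E_{2K-2}$ is unbounded over binary networks with $K$ equal groups.*

The case $E_1=E_\infty$ is exceptional. By the equality case of Jensen's inequality, it requires $\sum_xp(x)q(x)/\bar p(x)=1$ for every $p\in\operatorname{supp}G$.

**Corollary 1.** *Assume (A1), (A2) and $b/n\to\infty$. The known-model delay is attainable, that is, $d^*\sim b/(nE_\infty)$, if and only if*

* *$m\gg n\log\gamma$, when $G$ consists of linearly independent atoms and $E_1<E_\infty$;*
* *$m\gg n^{2K-3}\log\gamma$, when the alphabet is binary and $G$ consists of $K\ge2$ atoms;*
* *$m\gg n^k\log\gamma$ for every $k$, when $\operatorname{supp}G$ has nonempty interior.*

Both results are proved in Appendix C.

## V. General Alphabets

Let $\mathcal X$ be a standard Borel space. Consider $K$ fixed groups with limiting fractions $\alpha_k>0$, pre-change distributions $p_k$, and post-change distributions $q_k$. Put $G=\sum_k\alpha_k\delta_{p_k}$, $\bar p=\sum_k\alpha_kp_k$ and $q=\sum_k\alpha_kq_k$. The constraint (1) is now imposed for all $n$-sensor networks on $\mathcal X$.

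Write $H\equiv_rG$ if $\int p^{\otimes r}dH=\int p^{\otimes r}dG$, and let
$$
f_H(q)=\sup_{\theta\text{ bounded}}\Big\{q[\theta]-\int\log p[e^\theta]\,H(dp)\Big\}.
$$
Define $E_r$ by (3), with an infimum. Define $\mathcal C$ and $(\mathrm R_r)$ as before.

Fix increasing finite partitions that generate the $\sigma$-field. Enumerate all nontrivial partitions obtained by merging cells of one of them. For each $i\le n$, run the moment test on the $i$-th partition with $b+i$ in place of $b$. Let $\tau_M'$ be the first alarm. By Theorem 1, its false alarm probability is at most $1/\gamma$.

**Theorem 5.** *Suppose that $q\ne\bar p$, and that all $p_k$ and $q_k$ have densities with respect to $\bar p$ that are bounded above and away from zero. Assume (A2), $b/n\to\infty$, $(\mathrm R_r)$, and $bn^{r-2}\ll m\ll bn^{r-1}$. Then*
$$
d^*\sim\mathrm{DD}(\tau_M')\sim\frac{b}{nE_r}.
$$
*Condition $(\mathrm R_r)$ always holds for $r\le3$. If the $p_k$ are linearly independent, then $E_3=E_\infty$, so it holds for every $r$.*

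The proof is in Appendix D.

## VI. Numerical Example

Let half of the sensors be $\mathrm{Bernoulli}(0.01)$ and half be $\mathrm{Bernoulli}(0.5)$. Let the post-change average be $q=0.75$. Then $E_1=D(0.75\|0.255)$ and $E_3=E_\infty$.

For $r=2$, consider the measure with the same mean and variance as $G$ that has two atoms, one of them at $1$. It is approximately $0.9024\,\delta_{0.1744}+0.0976\,\delta_1$. For $\theta>0$, the function $\log(1-p+pe^\theta)$ has a positive third derivative. It therefore lies below the quadratic that is tangent to it at the interior atom and meets it at $1$. Since $q>\bar p$, only $\theta\ge0$ matters, so this measure attains the minimum in (3). Evaluating the formulas gives the following values.

| History | $E_r$ | Delay in units of $(\log\gamma)/n$ |
|---|---|---|
| $(\log\gamma)/n\ll m\ll\log\gamma$ | 0.536 | 1.87 |
| $\log\gamma\ll m\ll n\log\gamma$ | 0.655 | 1.53 |
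| $n\log\gamma\ll m$ | 1.149 | 0.87 |

Most of the gain comes at the last transition. It requires a history $n^2$ times longer than the one needed to learn the average distribution.

## VII. Conclusion

We determined the first-order cost of learning an anonymous network from its own snapshots, under (A1), (A2) and $\log\gamma\gg n$. A history between $n^{r-2}\log\gamma$ and $n^{r-1}\log\gamma$ is worth the knowledge of $r$ moments of the sensor population, and under $(\mathrm R_r)$ it is worth no more. The moment test attains every step and every transition.

Several questions remain. When $(\mathrm R_r)$ fails, which can happen only for $r\ge4$, we have not shown that the upper bound is tight. The minimization in the moment test need not be convex, and we make no claim about its computational cost. We have also not treated changes that preserve the average distribution or that shrink with $n$.

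## Appendix A: Proof of Theorem 2

Let $\bar p_n$ be the mean of $G_n$. Use the coordinates $z=(n\Sigma)^{-1/2}(x-n\bar p_n)$, and put $\zeta_n=n^{1-r/2}$.

**Lemma 2.** *Let $r\ge2$, let $H_n\to H$ in $\mathcal G$, and let $R_n'\to\infty$. Suppose that $\mu_n[h]-P_{G_n}[h]=o(\zeta_n)$ for every polynomial $h(z)$. Then*
$$
\liminf\zeta_n^{-2}\,\Psi_{R_n'}(\mu_n,H_n)\ge J_r(H).
$$

*Proof.* Write $\Psi_n=\Psi_{R_n'}(\mu_n,H_n)$ and $L_n=L_{H_n}$. We may pass to a subsequence on which $\zeta_n^{-2}\Psi_n$ tends to its lower limit, and assume that this limit is finite. Then $\Psi_n$ is bounded, and $\Psi_n\to0$ if $r\ge3$.

As formal power series, $\sum_\beta L_n[z^\beta]w^\beta/\beta!=\exp\Gamma_{H_n}(w)$, where
$$
\nabla\Gamma_{H_n}(0)=v_n\triangleq\sqrt n\,\Sigma^{-1/2}(\kappa_1(H_n)-\bar p_n),\qquad
\nabla^j\Gamma_{H_n}(0)=n^{1-j/2}(\Sigma^{-1/2})^{\otimes j}\kappa_j(H_n)\quad(j\ge2). \tag{6}
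$$
Each $\kappa_j$ is continuous and bounded on $\mathcal G$. Applying (6) to $G_n$ shows that $P_{G_n}[h]$, and hence $\mu_n[h]$, tends to $\phi[h]$ for every polynomial $h$.

**Step 1: $v_n$ is bounded.** Suppose that $|v_n|\to\infty$ along a subsequence, and put $y_n=1-v_n\cdot z/|v_n|^2$. Then
$$
\mu_n[y_n]\to1,\qquad\mu_n[y_n^2]\to1,\qquad L_n[y_n]=0,\qquad L_n[y_n^2]\to0 .
$$
The choice $h=y_n/\sigma$ shows that the supremum in $\Psi_n$ has lower limit at least $1/\sigma$. The supremum is nonnegative, so Fatou's lemma gives $\Psi_n\to\infty$, a contradiction.

**Step 2: the Gaussian limit.** Pass to a subsequence with $v_n\to v$. Then $H\equiv_1G$. By (6), $L_n[h]\to\phi'[h]$ for every polynomial $h$, where
$$
\phi'=\mathcal N(v,\Sigma^{-1/2}\Sigma_H\Sigma^{-1/2}).
$$
Polynomials are dense in $L^2(\phi+\phi')$, because this measure has finite exponential moments. Fatou's lemma and (4) give
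$$
\liminf\Psi_n\ge D(\phi\|\phi')\ge J_2(H).
$$
This proves the case $r=2$. For $r\ge3$, it shows that $\phi'=\phi$.

**Step 3: $r\ge3$.** On the finite-dimensional space of polynomials of degree at most $r$, both $\mu_n[h^2]$ and $L_n[h^2]$ are at most $(1+o(1))\phi[h^2]$, uniformly in $h$. Expanding $h$ in Hermite polynomials gives
$$
\Psi_n\ge\frac{1-o(1)}2\sum_{|\beta|\le r}\frac{(L_n[\mathrm{He}_\beta]-\mu_n[\mathrm{He}_\beta])^2}{\beta!}.
$$
Let $e_\beta=L_n[\mathrm{He}_\beta]-P_{G_n}[\mathrm{He}_\beta]$. It follows that $e_\beta=O(\zeta_n)$ for $|\beta|\le r$, and that
$$
\Psi_n\ge\frac12\sum_{|\beta|=r}\frac{e_\beta^2}{\beta!}-o(\zeta_n^2). \tag{7}
$$
We have $\sum_\beta L_n[\mathrm{He}_\beta]w^\beta/\beta!=\exp(\Gamma_{H_n}(w)-|w|^2/2)$, and the same identity holds for $G_n$. Both series have constant term one, and all their other coefficients tend to zero. Taking formal logarithms and subtracting yields
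$$
\partial^\beta(\Gamma_{H_n}-\Gamma_{G_n})(0)=e_\beta+o(\zeta_n),\qquad|\beta|\le r .
$$
By (6), $\kappa_j(H_n)-\kappa_j(G_n)=O(n^{(j-r)/2})$ for $j<r$. Thus $H\equiv_{r-1}G$. For $|\beta|=r$, the ratio $e_\beta/\zeta_n$ tends to the entry $\Delta_\beta$ of the symmetric tensor
$$
\Delta=(\Sigma^{-1/2})^{\otimes r}(\kappa_r(H)-\kappa_r(G)).
$$
Since $\sum_{|\beta|=r}\Delta_\beta^2/\beta!=\|\Delta\|^2/r!$, the claim follows from (7). ∎

*Proof of Theorem 2.* By Theorem 1, $\mathbb P^m(\tau_M\le m)\to0$. Let $t=m+\lceil sb/n\rceil$. By (A2), we can choose $R_n'\le R_n$ with $R_n'\to\infty$ and $\mathrm{pen}_{R_n'}(t)=o(b)$. It suffices to show that, for each $\eta>0$, the event
$$
W_{R_n'}[m,t]\le b\,(F_r(\lambda,s)-\eta) \tag{8}
$$
has probability tending to zero.

By Chebyshev's inequality, $\hat\mu_m[x]/n\to\bar p$ and $\hat q_{m,t}\to q$ in probability. For $r\ge2$, each variable $\zeta_n^{-1}(\hat\mu_m[z^\beta]-P_{G_n}[z^\beta])$ has mean zero and variance $O(1/(m\zeta_n^2))=O(1/b)$. So it also tends to zero in probability.

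Suppose that (8) has probability bounded away from zero along a subsequence. By a diagonal argument, we can select outcomes in (8) along which all of these countably many convergences hold. Choose $H_n$ within $1$ of the infimum defining $W_{R_n'}[m,t]$, and pass to a subsequence with $H_n\to H$. Lower semicontinuity of $f$, together with Lemma 2 when $r\ge2$, gives
$$
\liminf W_{R_n'}[m,t]/b\ge\lambda J_r(H)+sf_H(q)\ge F_r(\lambda,s).
$$
This contradicts (8). ∎

## Appendix B: Proof of Theorem 3

Call a sequence of profiles *uniformly positive* if all letter probabilities of all its sensors are bounded away from zero.

**Lemma 3.** *Assume (A1). If $G$ is $(r-1)$-regular and $F_r(\lambda,s)<1$, then for all large $n$ there are uniformly positive $H_n\in\mathcal G_n$ such that*
$$
H_n\equiv_{r-1}G_n,\qquad H_n\to H,\qquad\lambda J_r(H)+sf_H(q)<1 .
$$

*Proof.* Let $H^0$ attain $F_r(\lambda,s)$, and let $H^\delta$ be its image under $p\mapsto(1-\delta)p+\delta\bar p$. Then $\Lambda_{H^\delta}\ge\Lambda_{H^0}+\log(1-\delta)$, so $f_{H^\delta}\le f_{H^0}-\log(1-\delta)$. For $r=1$, take $H=H^\delta$ with $\delta$ small, and approximate it by $n$ atoms in its support.

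Let $k=r-1\ge1$. Put $\mathcal C'=\mathcal P$ if $k=1$, and $\mathcal C'=\mathcal C$ otherwise. We have $H^0\equiv_kG$. For $k\ge2$, integrating the squares of affine functions that vanish on $\mathcal C$ shows that $H^0$ is supported on $\mathcal C$.

Let $\psi$ list the nonconstant monomials of degree at most $k$ in affine coordinates on $\mathcal C'$. A hyperplane supporting $\operatorname{conv}\psi(\mathcal C')$ at $G[\psi]$ would contradict regularity, or would contradict $\bar p\in\mathcal P^\circ$ when $k=1$. Hence $G[\psi]$ is an interior point. It is therefore interior to the convex hull of finitely many points $\psi(u_l)$, with each $u_l$ in the relative interior of $\mathcal C'$.

**Step 1: restoring the moments.** Take $\delta=\eta^2$. Since $H^\delta[\psi]=G[\psi]+O(\eta^2)$, for small $\eta$ there is a strictly positive probability vector $(w_l)$ with
$$
H\triangleq(1-\eta)H^\delta+\eta\sum_lw_l\delta_{u_l}\equiv_kG .
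$$
By convexity, $f_H(q)\le f_{H^\delta}(q)+\eta\max_lD(q\|u_l)$. Also, $J_r(H)\to J_r(H^0)$ as $\eta\to0$. Fix $\eta$ so small that $\lambda J_r(H)+sf_H(q)<1$.

**Step 2: exactly $n$ sensors.** Put $\lfloor n\eta w_l\rfloor$ sensors at $u_l$. Place the others in $\operatorname{supp}H^\delta$ so that their profile tends to $H^\delta$. The resulting mean of $\psi$ differs from $G_n[\psi]$ by $o(1)$. We remove this error by moving the points $u_l$.

The derivative of $(u_l)\mapsto\sum_lw_l\psi(u_l)$ is onto. Indeed, a vector $v$ orthogonal to its range gives a polynomial $v\cdot\psi$ whose partial derivatives vanish at every $u_l$. The points $\psi(u_l)$ affinely span their ambient space, so no nonzero polynomial of degree at most $k$ vanishes at all $u_l$. Thus $v\cdot\psi$ is constant, and $v=0$.

Apply the implicit function theorem, with the weights and the target as parameters. It gives points $u_{l,n}\to u_l$ for which the moments match exactly. ∎

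**Lemma 4.** *Let $H_n\in\mathcal G_n$ be uniformly positive, with $H_n\to H$. Let $N$ be the count vector of any $n$-sensor networks whose average distributions tend to $u\in\mathcal P^\circ$. Then*
$$
\mathbb E\big[\big(-n^{-1}\log P_{H_n}(N)-f_H(u)\big)^+\big]\to0 .
$$

*Proof.* We use the van der Waerden inequality in the form of [20]. For every nonnegative $n\times n$ matrix $A$,
$$
\operatorname{per}A\ge\frac{n!}{n^n}\inf_{y>0}\frac{\prod_i(Ay)_i}{\prod_jy_j}.
$$
Given counts $x_0,\dots,x_a$, let row $i$ of $A$ list the $i$-th sensor's probability of letter $l$ exactly $x_l$ times. Then $P_{H_n}(x)=\operatorname{per}A/\prod_lx_l!$. By the AM–GM inequality within each block of equal columns, the infimum is at least $e^{-nf_{H_n}(x/n)}\prod_lx_l^{x_l}$. Therefore
$$
P_{H_n}(x)\ge\frac{n!}{\prod_lx_l!}\prod_l\Big(\frac{x_l}n\Big)^{x_l}e^{-nf_{H_n}(x/n)}\ge(n+1)^{-a}e^{-nf_{H_n}(x/n)} .
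$$
The last step is the standard bound on the probability of a type under itself.

Uniform positivity gives $\Lambda_{H_n}(\theta)\ge\max(0,\theta_1,\dots,\theta_a)-C$ for a constant $C$. Hence $f_{H_n}\le C$, and the maximizing $\theta$ stays bounded for arguments near $u$. Since $\Lambda_{H_n}\to\Lambda_H$ locally uniformly, $f_{H_n}(N/n)\to f_H(u)$ in probability. Bounded convergence completes the proof. ∎

**Lemma 5.** *Let $r\ge2$. Let $G_n,H_n\in\mathcal G_n$ be uniformly positive, with $G_n\to G$, $H_n\to H$ and $H_n\equiv_{r-1}G_n$. If $N\sim P_{G_n}$ and $Y=\log(P_{G_n}(N)/P_{H_n}(N))$, then*
$$
\mathbb EY=(J_r(H)+o(1))\,n^{2-r},\qquad\mathbb EY^2=O(n^{2-r}).
$$

*Proof.* In this proof, $\Sigma_n=\Sigma_{G_n}$, $z=(n\Sigma_n)^{-1/2}(x-n\bar p_n)$, and $B=\{x:|z|\le\log n\}$. Both laws have mean $n\bar p_n$. By Hoeffding's inequality, both give $B^c$ probability $e^{-\Omega(\log^2n)}$. Since $|Y|=O(n)$, the set $B^c$ is negligible. The estimates below are uniform on $B$, and $\tilde O$ hides powers of $\log n$.

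Let $M_{G_n}(w)=P_{G_n}[e^{w\cdot x}]$, and take $\theta=(n\Sigma_n)^{-1/2}z$. Fourier inversion gives
$$
P_{G_n}(x)=(2\pi)^{-a}\int_{[-\pi,\pi]^a}M_{G_n}(w)e^{-w\cdot x}\,d\omega,\qquad w=\theta+i\omega=(n\Sigma_n)^{-1/2}(z+i\xi). \tag{9}
$$
All the functions $\Lambda_H$ are analytic and uniformly bounded on a fixed complex neighborhood of zero. For $|\xi|\le\log n$, Taylor expansion gives
$$
M_{G_n}(w)e^{-w\cdot x}=e^{-|z|^2/2-|\xi|^2/2}\big(1+\tilde O(n^{-1/2})\big).
$$
The sensors remain uniformly positive after tilting by $\theta$. Hence $|M_{G_n}(w)|\le M_{G_n}(\theta)e^{-\Omega(n|\omega|^2)}$ on $[-\pi,\pi]^a$. The region $|\xi|>\log n$ thus contributes at most $e^{-|z|^2/2-\Omega(\log^2n)}$ to (9). We obtain
$$
P_{G_n}(x)=g_n(x)\big(1+\tilde O(n^{-1/2})\big),
$$
where $g_n$ is the density of $\mathcal N(n\bar p_n,n\Sigma_n)$. The argument is unchanged if the radius of $B$ is multiplied by a constant. So it also applies to $H_n$, with its own covariance.

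For $r=2$, it follows that on $B$ the variable $Y$ equals the log-ratio of the two Gaussian densities, up to $o(1)$. This log-ratio is a quadratic in $z$ with convergent coefficients, and its mean tends to $J_2(H)$. Both claims follow.

For $r\ge3$, the covariances agree, so we use (9) for both laws with the same $\theta$. Put $\Delta_n=(\Sigma_n^{-1/2})^{\otimes r}(\kappa_r(H_n)-\kappa_r(G_n))$. For $|\xi|\le\log n$,
$$
\frac{M_{H_n}(w)}{M_{G_n}(w)}-1=\zeta_n\sum_{|\beta|=r}\frac{\Delta_{n,\beta}}{\beta!}(z+i\xi)^\beta+\tilde O(\zeta_nn^{-1/2}).
$$
Since $\int(z+i\xi)^\beta\phi(d\xi)=\mathrm{He}_\beta(z)$, we get
$$
U\triangleq\frac{P_{H_n}(x)}{P_{G_n}(x)}-1=\zeta_n\sum_{|\beta|=r}\frac{\Delta_{n,\beta}}{\beta!}\mathrm{He}_\beta(z)+\tilde O(\zeta_nn^{-1/2}).
$$
The moments of $z$ converge to those of $\phi$, so $\mathbb E[U^2;B]=(2J_r(H)+o(1))\zeta_n^2$. Also,
$$
\mathbb E[U;B]=P_{H_n}(B)-P_{G_n}(B)=o(\zeta_n^2).
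$$
Finally, $U\to0$ uniformly on $B$, so $Y=-U+(\frac12+o(1))U^2$ there. Both claims follow. ∎

*Proof of Theorem 3.* In case (a), take $H_n=G_n$. In case (b), take $H_n$ from Lemma 3. Let $\ell$ be the log-likelihood ratio of the first $m+d$ snapshots between $\mathbb P^m$ and $\mathbb P_{H_n}^\infty$.

Each post-change term of $\ell$ is at most $-\log P_{H_n}(N[t])$. By Lemma 4, their sum is at most $b\,(sf_H(q)+o_P(1))$ under $\mathbb P^m$.

The pre-change terms vanish in case (a). In case (b), their sum is at most $b\,(\lambda J_r(H)+o_P(1))$. For $r=1$, this follows from Lemma 4. For $r\ge2$, it follows from Lemma 5 and Chebyshev's inequality, since the variance is $O(mn^{2-r})=O(b)$.

Hence $\mathbb P^m(\ell>(1-\eta)b)\to0$ for some $\eta>0$. For every $\tau\in\mathcal T_n(\gamma)$,
$$
\mathbb P^m(\tau\le m+d)\le\mathbb P^m(\ell>(1-\eta)b)+e^{(1-\eta)b}\,\mathbb P_{H_n}^\infty(\tau\le m+d)\le o(1)+(m+d)e^{-\eta b}. \tag{10}
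$$
The right side tends to zero by (A2). ∎

## Appendix C: Proofs of Lemma 1, Proposition 1 and Corollary 1

**Regularity.** Choose an affine basis for the affine hull of $\mathcal C$ from $\operatorname{supp}G$. Its points lie in the relative interior of $\mathcal C$. A polynomial of degree at most three that is nonnegative on $\mathcal C$ and vanishes at these points has zero gradient there. Written as a cubic form in barycentric coordinates, it therefore contains only terms $c_{ijl}w_iw_jw_l$ with distinct indices.

Its quadratic part at the $i$-th basis point is $\sum_{j<l}c_{ijl}w_jw_l$. This form is positive semidefinite with zero diagonal, so it vanishes. Hence $G$ is 3-regular.

For a binary alphabet, $K$ support points force $2K$ zeros, counted with multiplicity. So $G$ is $(2K-1)$-regular, and it is regular of every order if its support is infinite. If $\operatorname{supp}G$ has nonempty interior, then $G$ is also regular of every order. Together with Proposition 1(b), proved below, this gives Lemma 1.

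For the rest of this appendix, let $\theta^*$ be the unique maximizer defining $f_G(q)$, and put
$$
y(p)=p(0)+\sum_{x\ge1}p(x)e^{\theta_x^*}.
$$
This function is affine and positive on $\mathcal P$. It is nonconstant because $q\ne\bar p$. For every $H$,
$$
f_H(q)\ge E_\infty+G[\log y]-H[\log y]. \tag{11}
$$

**Part (a).** The formula for $E_1$ follows from (2), and monotonicity is clear. Expanding the logarithm about $\max_{\mathcal P}y$ gives polynomials of degree $r$ that approximate $\log y$ uniformly within $O(\rho^r)$. Now apply (11).

**Part (b).** Suppose that every function on $\operatorname{supp}G$ is interpolated by a polynomial of degree at most $k$. This holds with $k=K-1$ in general, and with $k=1$ for linearly independent atoms. For $t\ge0$, let $h$ interpolate $1/(y+t)$. Then
$$
\frac1{y+t}\ge2h-(y+t)h^2
$$
on $\mathcal P$, with equality on $\operatorname{supp}G$. The right side has degree at most $2k+1$. So $H\equiv_{2k+1}G$ implies $H[1/(y+t)]\ge G[1/(y+t)]$. Since
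$$
\log y=\int_0^\infty\Big(\frac1{1+t}-\frac1{y+t}\Big)dt,
$$
we get $H[\log y]\le G[\log y]$. By (11), $E_{2k+1}=E_\infty$.

**Part (c).** Suppose that $G$ is $r$-regular and $E_r=E_\infty$. For $H\equiv_rG$, put $G^t=(1-t)G+tH$. By the envelope theorem, the right derivative of $f_{G^t}(q)$ at $t=0$ is $G[\log y]-H[\log y]$. It must be nonnegative. Thus $G$ maximizes $H[\log y]$ subject to $H\equiv_rG$.

For measures on $\mathcal C$, this maximum is a concave function of the prescribed moment vector. By regularity, the moment vector of $G$ is an interior point, so a supergradient exists there. This gives a polynomial $g$ of degree at most $r$ with $g\ge\log y$ on $\mathcal C$ and equality on $\operatorname{supp}G$.

Consider a chord of $\mathcal C$ on which $y$ is nonconstant. On it, $g-\log y$ has a nonvanishing derivative of order $r+1$. So it has at most $r+1$ zeros, counted with multiplicity. Every support point is at least a double zero. Hence the chord contains at most $(r+1)/2$ support points.

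This rules out $r=2K-2$ for a binary alphabet with $K\ge2$ atoms. It rules out every finite $r$ when the support has nonempty interior. It also rules out $r=2$ whenever two atoms have different values of $y$. If $y$ is constant on the support, then $\Lambda_G(\theta^*)=\Lambda_{\delta_{\bar p}}(\theta^*)$, so $E_\infty=E_1$. Together with (b), this proves (c).

**Part (d).** Fix distinct $p_2,\dots,p_K\in(0,1)$ and $q\in(1-1/K,1)$. Let $G^{(\eta)}=\frac1K(\delta_\eta+\sum_{k\ge2}\delta_{p_k})$. For $\theta>0$ we have $\Lambda_{G^{(0)}}(\theta)\le(1-1/K)\theta$, so $f_{G^{(0)}}(q)=\infty$. By lower semicontinuity, $E_\infty\to\infty$ as $\eta\downarrow0$.

A nonzero polynomial that is nonnegative on $[0,1]$ and vanishes on $\operatorname{supp}G^{(0)}$ has degree at least $2K-1$. So the vector of the first $2K-2$ moments of $G^{(0)}$ is interior to the moment space. As in Lemma 3, all nearby moment vectors are realized on a fixed finite set $\{u_l\}\subset(0,1)$. Thus $E_{2K-2}\le\max_lD(q\|u_l)$ for all small $\eta$.

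**Corollary 1.** Sufficiency follows from the upper bounds in the proof of Theorem 4 and from Theorem 3(a).

For necessity in the first two cases, let $r=r^*\ge3$, and suppose that $m\le\lambda bn^{r-2}$ along a subsequence. Let $H$ attain $E_{r-1}<E_\infty$, and put $G^t=(1-t)G+tH$. Then
$$
J_r(G^t)=t^2J_r(H),\qquad f_{G^t}(q)\le E_\infty-t(E_\infty-E_{r-1}).
$$
Taking $t$ small shows that $F_r(\lambda,s)<1$ for some $s>1/E_\infty$. Theorem 3(b) then excludes the known-model delay.

In the third case, suppose that $m=O(bn^k)$ along a subsequence. The lower bound in Theorem 4(ii) used only $m\ll bn^{r-1}$. It gives $\liminf nd^*/b\ge1/E_{k+2}>1/E_\infty$ along that subsequence. ∎

## Appendix D: Proof of Theorem 5

Let $A$ be the affine hull of the $p_k$. It is a finite-dimensional space of signed measures with bounded densities with respect to $\bar p$. The set $\mathcal C\subset A$ is compact and convex. Its relative interior consists of the members whose densities are bounded away from zero, and it contains $\bar p$ and all $p_k$.

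If $H\equiv_2G$, then $\int p[h]^2H(dp)=0$ for every bounded $h$ annihilated by all $p_k$. Countably many such $h$ determine the span of the $p_k$, so $H$ is supported on $\mathcal C$. The proof of 3-regularity now applies unchanged. So does the proof of Proposition 1(b), used with $y(p)=p[e^\theta]$ for each bounded $\theta$. This proves the last two assertions of the theorem.

**Upper bound.** Let $E_r^{(j)}$ be the step height after quantizing by the $j$-th generating partition, with $\bar p$-null cells merged into another cell. For large $j$, the quantized model satisfies (A1). By Theorem 4, it suffices to show that $\limsup_jE_r^{(j)}\ge E_r$. For $r=1$, this is the usual approximation of $D(q\|\bar p)$ by finite partitions.

Let $r\ge2$. For large $j$, quantization is injective on $A$. The members of $A$ with nonnegative quantization form compact sets $\mathcal C_j$ that decrease to $\mathcal C$. A minimizer for $E_r^{(j)}$ lifts to a measure on $\mathcal C_j$ with the same moments as $G$ up to order $r$. A subsequence of these lifts converges to some $H\equiv_rG$ on $\mathcal C$.

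If $\theta$ is measurable with respect to one of the partitions, then
$$
q[\theta]-\int\log p[e^\theta]\,H(dp)\le\limsup_jE_r^{(j)} .
$$
Such functions approximate every bounded $\theta$, boundedly and $\bar p$-almost everywhere. Hence $E_r\le f_H(q)\le\limsup_jE_r^{(j)}$.

**Lower bound.** Fix $s<1/E_r$. If $E_r=E_\infty$, take $H_n=G_n$. Otherwise, choose $H^0\equiv_rG$ on $\mathcal C$ with $sf_{H^0}(q)<1$; for $r=1$, take $H^0=\delta_{\bar p}$. Apply the two steps of Lemma 3 with $k=r$ and $\mathcal C'=\mathcal C$. In either case we obtain
$$
H_n\equiv_rG_n,\qquad H_n\to H,\qquad sf_H(q)<1 .
$$
All atoms of $H_n$ and $G_n$ lie in a compact subset $\mathcal C_0$ of the relative interior of $\mathcal C$.

For the pre-change snapshots, we use a channel upgrading construction in the spirit of [21]. Write the members of $A$ as $p_v=(1+v\cdot\xi)\bar p$, where $\xi$ is a bounded vector function with $\bar p[\xi]=0$. Express $\xi(x)=\sum_l\omega_l(x)\xi_l$ as a convex combination of the vertices of its cell in a fine grid. On the finite set of indices with $\bar p[\omega_l]>0$, define
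$$
p_v^\uparrow(l)=\bar p[\omega_l]\,(1+v\cdot\xi_l).
$$
For a fine enough grid, these are uniformly positive probability vectors for $p_v\in\mathcal C_0$. The channel that maps $l$ to the distribution $\omega_l\bar p/\bar p[\omega_l]$ sends $p_v^\uparrow$ to $p_v$.

Since $p_v^\uparrow$ is affine in $v$, the lifted profiles still agree up to order $r$. Lemma 5, applied with $r+1$, and data processing bound the divergence per snapshot by $O(n^{1-r})$. The pre-change log-likelihood ratio thus has mean $o(b)$. Its negative part has mean at most one, so it is $o_P(b)$.

For the post-change snapshots, fix $\eta>0$. Choose a finite partition with non-null cells on which the densities of all $q_k$ and all members of $\mathcal C_0$ are almost everywhere within a factor $e^{\pm\eta}$ of their cell averages. Quantization then changes the log-likelihood ratio of a snapshot by at most $2\eta n$, and it cannot increase $f_H(q)$. By Lemma 4, the first $\lfloor sb/n\rfloor$ post-change terms sum to at most $b\,(sf_H(q)+2s\eta+o_P(1))$. For small $\eta$, the change of measure in (10) completes the proof. ∎
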